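# CONVEX SET-VALUED PROBLEMS AS LIMITS OF CONVEX VECTOR-VALUED PROBLEMS: A DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

We determine when all convex set-valued problems of the calculus of variations are limits of convex vector-valued ones. The objectives are integral functionals of $\nabla u$ with $p$-growth, where $u:\Omega\subset\mathbb R^d\to\mathbb R^k$. Their values lie in a separable Banach space ordered by a closed convex cone with a bounded base. If $d\ge3$, or $d=2$ and $k\ge2$, every such set-valued functional is the Mosco limit of an equi-coercive sequence of vector-valued ones, for all smooth Dirichlet data at once. The growth constants may vary along the sequence. If the objective space is reflexive, the efficient points are approximated as well. In all remaining dimensions this fails whenever $\Omega$ is convex and the cone is not a half-line: even the optimal values of the weighted sums cannot always be approximated.

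**Key Words : Mosco Convergence; Vector Optimization; Set-Valued Optimization; Integral Functional; Homogenization; Stability**

## 1. INTRODUCTION

Stability theory in vector optimization passes from convergence of the data to convergence of efficient points. Attouch and Riahi [2] did this for finitely many criteria. Huang [1] treated objectives with values in a Banach space, using Painlevé-Kuratowski and Mosco convergence of epigraphs, and gave parallel theorems for vector-valued and for set-valued maps. Further results for convex problems are due to Miglierina and Molho [3] and to Oppezzi and Rossi [4, 5]. In these works the limit problem is given in advance and has the same type as the approximating problems.

Convergence of epigraphs does not, however, preserve the type. Let $\alpha$ be 1-periodic, with values 1 and 2 on the two halves of the period. The criteria $\int\alpha(nx)u'^2dx$ and $\int(3-\alpha(nx))u'^2dx$ favour different oscillations of $u'$, and the limit of this pair is the integral of the set-valued map
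$$G(\xi)=\{(s^2/2+t^2,\ s^2+t^2/2):s+t=2\xi\}+\mathbb R^2_+ .$$
This raises the question of how the two halves of [1] are related. Is every convex set-valued problem a limit of convex vector-valued problems with the same decision variable?

We answer this question for integral functionals of $\nabla u$, where $u:\Omega\subset\mathbb R^d\to\mathbb R^k$. The answer is positive if $d\ge3$, or if $d=2$ and $k\ge2$. In the other cases it is negative on every bounded convex domain, already for two criteria. The difficulty cannot be seen in any single weighted sum. The weighted sums of a set-valued integrand are merely concave in the weight, whereas those of the approximating integrands must be linear in it.

The closest earlier results that we know concern a single criterion. Camar-Eddine and Seppecher [6, 7] found the Mosco closures of diffusion and elasticity energies in dimension three. Briane and Casado-Díaz [8] showed that equi-coercive planar diffusion energies are more rigid. From [6, 7] we take the idea of building a limit out of thin, highly contrasted connections. Thickening of networks is familiar from [9], and our averaging over a box in an auxiliary lattice was suggested by the lifting theorem of Godefroy and Kalton [10]. The planar obstruction uses level curves of stream functions, as in the univalence theory of [11].

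Section 2 fixes the notation. Section 3 states the theorems and then proves them. Section 4 lists what remains open.

## 2. CONCEPTS AND NOTATIONS

Let $Y$ be a separable Banach space and $C\ne\{0\}$ a closed convex cone in $Y$. As in [1], we assume that some $l\in Y^*$ satisfies $l(c)\ge\|c\|$ for all $c\in C$. This means that $C$ has a bounded base. The interior of $C$ may be empty. The positive polar cone $C^*$ contains $l$ in its interior, and each $\lambda\in\operatorname{int}C^*$ dominates a positive multiple of the norm on $C$. The set of efficient points of $D\subset Y$ is
$$\operatorname{Min}D=\{y\in D:D\cap(y-C)=\{y\}\}.$$

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $1<p<\infty$. We write $\mathbb M=\mathbb R^{k\times d}$, $X=L^p(\Omega;\mathbb R^k)$, $W=W^{1,p}(\Omega;\mathbb R^k)$ and $W_0=W_0^{1,p}(\Omega;\mathbb R^k)$. Further, $Q=(0,1)^d$, periodic means $\mathbb Z^d$-periodic, and $\Delta_N$ is the set of probability vectors in $\mathbb R^N$.

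*Definition* 2.1 — For subsets of a normed space, $\liminf D_n$ is the set of norm limits of sequences $y_n\in D_n$. We write $D_n\overset{M}{\to}D$ (Mosco convergence) if $D\subset\liminf D_n$ and $D$ contains the weak limit of every weakly convergent sequence $y_j\in D_{n_j}$ with $n_j\to\infty$.

*Definition* 2.2 — A *convex vector integrand* is a map $f:\Omega\times\mathbb M\to C$, measurable in $x$, continuous and $C$-convex in $\xi$, such that for some $a,b>0$
$$a|\xi|^p\le l(f(x,\xi))\le b(1+|\xi|^p).$$
We put $I_f(u)=\int_\Omega f(x,\nabla u)\,dx$.

*Definition* 2.3 — A *convex set-valued integrand* is a map $G:\Omega\times\mathbb M\to2^C$ with the following properties. Its graph is Lebesgue $\otimes$ Borel measurable, each $G(x,\cdot)$ has a closed convex graph, $G+C=G$, and for some $a,b>0$
$$a|\xi|^p\le\inf l(G(x,\xi))<b(1+|\xi|^p).$$
For $\eta\in L^p(\Omega;\mathbb M)$ let
$$A(\eta)=\operatorname{cl}\Big\{\int_\Omega g\,dx:\ g\in L^1(\Omega;Y),\ g(x)\in G(x,\eta(x))\text{ a.e.}\Big\}.$$
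We put $I_G(u)=A(\nabla u)$ and $I_G(E)=\bigcup_{u\in E}I_G(u)$.

If $f$ is a convex vector integrand, then $f+C$ is a convex set-valued integrand and $I_{f+C}=I_f+C$.

*Definition* 2.4 — A *Dirichlet class* is a set $E=u_0+W_0$ with $u_0\in C^\infty(\mathbb R^d;\mathbb R^k)$. It is denoted by $E_\xi$ when $u_0(x)=\xi x$. Following [1], we write $(E,I_{f_n})\overset M\to(E,I_G)$ if, in $X\times Y$,
$$\{(u,y):u\in E,\ y\in I_{f_n}(u)+C\}\overset M\to\{(u,y):u\in E,\ y\in I_G(u)\}.$$
The sequence is *equi-coercive on $E$* if $\{v_j\}\subset E$ is relatively compact in $X$ whenever $I_{f_{n_j}}(v_j)$ is bounded for some $n_j\to\infty$.

We use the measurable selection theorems of [12, Chapter III] and two standard facts on two-scale convergence [13, 14]. In them, $\theta\ge0$ is continuous on $\overline\Omega$, and $\phi(z,\xi)\ge0$ is continuous, periodic in $z$, convex in $\xi$ and bounded by a multiple of $1+|\xi|^p$.

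**(T1)** Let $v_\varepsilon$ be bounded in $W$ as $\varepsilon\to0$. Along a subsequence, $v_\varepsilon\rightharpoonup u$, and there is $w\in L^p(\Omega;W^{1,p}_{\rm per}(Q;\mathbb R^k))$ such that for all $\theta,\phi$
$$\liminf\int_\Omega\theta\,\phi(x/\varepsilon,\nabla v_\varepsilon)\,dx\ \ge\ \int_\Omega\int_Q\theta\,\phi(z,\nabla u+\nabla_zw)\,dz\,dx .$$

**(T2)** Let $u$ and $w$ be smooth, with $w$ periodic in $z$ and compactly supported in $x\in\Omega$. For $v_\varepsilon=u+\varepsilon w(x,x/\varepsilon)$, the integrals on the left converge to the right-hand side.

## 3. APPROXIMATION OF SET-VALUED PROBLEMS BY VECTOR-VALUED PROBLEMS

***Theorem*** 3.1 — *Let $d\ge3$, or $d=2$ and $k\ge2$. For every convex set-valued integrand $G$ there are continuous convex vector integrands $f_n$, each with finite-dimensional range, such that for every Dirichlet class $E$:*

*(a) $(E,I_{f_n})\overset M\to(E,I_G)$, and the sequence is equi-coercive on $E$;*

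*(b) $I_{f_n}(E)+C\overset M\to I_G(E)$, and $\inf\lambda(I_{f_n}(E))\to\inf\lambda(I_G(E))$ for every $\lambda\in\operatorname{int}C^*$;*

*(c) if $Y$ is reflexive, then $\emptyset\ne\operatorname{Min}I_G(E)\subset\liminf\operatorname{Min}I_{f_n}(E)$.*

***Theorem*** 3.2 — *Let $d=1$, or $d=2$ and $k=1$. Assume that $\Omega$ is convex and that $C$ is not a half-line. There are a convex set-valued integrand $G$, independent of $x$, and four functionals $\lambda\in\operatorname{int}C^*$, such that no sequence of convex vector integrands satisfies*
$$\inf\lambda(I_{f_n}(E_\xi))\to\inf\lambda(I_G(E_\xi))$$
*for these four $\lambda$ and all $\xi\in\mathbb M$.*

***Theorem*** 3.3 — *Assume that $Y$ is reflexive, $\Omega$ is convex and $C$ is not a half-line. The following are equivalent.*

*(a) $d\ge3$, or $d=2$ and $k\ge2$.*

*(b) For every convex set-valued integrand $G$ there are convex vector integrands $f_n$ such that, on every Dirichlet class $E$, the sequence is equi-coercive and $(E,I_{f_n})\overset M\to(E,I_G)$.*

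*(c) For every convex set-valued integrand $G$ independent of $x$ there are convex vector integrands $f_n$ with $I_{f_n}(E_\xi)+C\overset M\to I_G(E_\xi)$ for all $\xi\in\mathbb M$.*

*Remark* 3.1 : (*i*) The growth constants of $f_n$ in Theorem 3.1 depend on $n$. Theorem 3.2 allows the same freedom and assumes no periodicity.

(*ii*) If $C$ is a half-line, every $G$ has the form $f+C$. Thus the assumption on $C$ in Theorems 3.2 and 3.3 is necessary.

We begin with the properties of $A$ that will be used.

*Lemma* 3.1 — (a) The graph of $A$ is convex and weakly closed, $A+C=A$, and $l(y)\ge a\|\eta\|_p^p$ for $y\in A(\eta)$. For $\lambda\in C^*$, the function $\inf\lambda(A(\cdot))$ is weakly lower semicontinuous. There is $\kappa>0$ such that
$$\operatorname{dist}(y,A(\eta'))\le\kappa(1+\|y\|)\|\eta'-\eta\|_p\quad\text{if }y\in A(\eta),\ \|\eta'-\eta\|_p\le1.\tag{1}$$

(b) There are rational matrices $\xi_j$ and bounded measurable selections $y_j$ of $G(\cdot,\xi_j)$, $j\ge1$, such that for every bounded measurable $\eta$ the increasing sets
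$$A_n(\eta)=\Big\{\sum_{j\le n}\int_\Omega t_jy_j\,dx:\ t\in L^\infty(\Omega;\Delta_n),\ \sum_{j\le n}t_j\xi_j=\eta\Big\}\subset A(\eta)$$
have dense union in $A(\eta)$.

PROOF : (a) Convexity, the identity $A+C=A$ and the lower bound follow from Definition 2.3. By measurable selection, $A(\eta)$ contains a point of norm at most $b(|\Omega|+\|\eta\|_p^p)$. If $s=\|\eta'-\eta\|_p\in(0,1]$, write $\eta'=(1-s)\eta+s\eta''$ with $\|\eta''-\eta\|_p=1$. Convexity and the two bounds give (1). Hence the graph is closed, and so weakly closed. The function $\inf\lambda(A(\cdot))$ is convex and bounded on bounded sets, hence continuous and weakly lower semicontinuous.

(b) For each rational $\xi$, take countably many measurable selections of $G(\cdot,\xi)$ whose values are dense for a.e. $x$. For each of them and each integer $r$, replace it by a fixed bounded selection where its norm exceeds $r$. Enumerate all resulting pairs as $(\xi_j,y_j)$.

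Let $y\in A(\eta)$ and let $s>0$ be small. Choose a simple function $\eta'$ with rational values and $\|\eta'-\eta\|_\infty\le s$. By (1), density and dominated convergence, there is a measurable index $j(x)$ with finitely many values such that
$$\xi_{j(x)}=\eta'(x),\qquad\Big\|y-\int_\Omega y_{j(x)}(x)\,dx\Big\|=O(s).$$
Write $\eta=(1-s)\eta'+s\eta''$. The values of $\eta''$ lie in a fixed simplex, independent of $s$, with vertices among the $\xi_j$. Combining $j(x)$ with the barycentric coordinates of $\eta''$ gives a point of some $A_n(\eta)$ within $O(s)$ of $y$. ∎

Next we encode convex combinations by a finite network. Fix rational matrices $\xi_1,\dots,\xi_N$ and an integer $q\ge1$ such that all $q\xi_j$ are integral. Let $r$ range over the symbol $0$ and the pairs $(\alpha,i)$, where $\alpha\le k$ and $i\le d$. For $\xi\in\mathbb M$, let $\xi^{(\alpha,i)}$ be its entries and put $\xi^0=1$. Define
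$$\nu_r=q(\xi_1^r,\dots,\xi_N^r)\in\mathbb Z^N,\qquad\Lambda=\max_r|\nu_r|_1 .$$
For an integer $L\ge1$ let $B=\{1,\dots,L\}^N$ and $V=\{1-\Lambda,\dots,L+\Lambda\}^N$. The network has vertex set $V$ and two kinds of edges. The *short edges* are the pairs $(\mu,\mu+e_j)$ in $V$. The *long edges of type $r$* are the pairs $(\mu,\mu+\nu_r)$ with $\mu\in B$.

For $U:V\to\mathbb R$, let $\omega(U,\xi)$ be the largest of the numbers
$$\operatorname{dist}\big(q(U(\mu+e_j)-U(\mu)),[0,1]\big),\qquad|U(\mu+\nu_r)-U(\mu)-\xi^r|,$$
taken over short and long edges respectively. Put
$$\tau_j(U)=\frac q{|B|}\sum_{\mu\in B}\big(U(\mu+e_j)-U(\mu)\big).$$
The function $U_j(\mu)=\mu_j/q$ satisfies $\omega(U_j,\xi_j)=0$ and $\tau_i(U_j)=\delta_{ij}$.

*Lemma* 3.2 — There is $K$, independent of $L$, such that for all $U$ and $\xi$ some $t\in\Delta_N$ satisfies
$$\sum_j|t_j-\tau_j(U)|+\Big|\xi-\sum_jt_j\xi_j\Big|\le K\big(L^{-1}+\omega(U,\xi)\big).$$

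PROOF : Increments along short edges are at most $(1+\omega)/q$ in absolute value. A translate of $B$ by an integer vector of $\ell^1$-norm at most $\Lambda$ differs from $B$ in at most $2\Lambda|B|/L$ points. Write $\nu_r$ as a path of $|\nu_r|_1$ unit steps, add the increments along the path starting at $\mu$, and average over $\mu\in B$. This gives
$$\Big|\sum_j\tau_j\xi_j^r-\xi^r\Big|\le\omega+2\Lambda^2(1+\omega)/L\quad\text{for all }r.$$
Moreover $\tau_j\ge-\omega$. The case $r=0$ therefore shows that $\tau$ is within $O(L^{-1}+\omega)$ of some $t\in\Delta_N$. The other cases give the estimate for $\xi$. ∎

The next lemma places this network in the torus. It is the only step of the construction that depends on the dimensions. Let $P_\xi=\xi z+W^{1,p}_{\rm per}(Q;\mathbb R^k)$.

*Lemma* 3.3 — Let $d\ge3$, or $d=2$ and $k\ge2$, and let $\delta>0$. There are functions $\phi_0,\dots,\phi_N$ as in (T1), with $\phi_0\ge a'|\xi|^p$ for some $a'>0$, such that the functionals $\Phi_i(u)=\int_Q\phi_i(z,\nabla u)\,dz$ have the following properties.

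(a) For $1\le j\le N$ there is a smooth $u_j\in P_{\xi_j}$ with $\Phi_i(u_j)\le\delta_{ij}+\delta$ for $0\le i\le N$.

(b) For every $\xi\in\mathbb M$ and $u\in P_\xi$, some $t\in\Delta_N$ satisfies
$$\sum_{j=1}^N(t_j-\Phi_j(u))_++\Big|\xi-\sum_jt_j\xi_j\Big|^p\le\delta(1+\Phi_0(u)).\tag{2}$$

PROOF : *Step 1: drawing the network.* Place the vertices at distinct points $z_\mu\in Q$. Draw each short edge, and each long edge of type $0$, as a polygonal line in $Q$ from its first vertex to its second. Draw a long edge $(\mu,\mu')$ of type $(\alpha,i)$ as a polygonal line from $z_\mu+e_i$ to $z_{\mu'}$. This line runs in $Q+e_i$ and $Q$ and crosses their common face once.

Choose the lines in general position modulo $\mathbb Z^d$. For $d\ge3$ they then meet only at their end vertices. For $d=2$ there are also finitely many transversal double points, all in $Q$. Subdivide the lines so that each segment contains at most one double point or face crossing, lying in its relative interior. The endpoints of the segments, reduced modulo $\mathbb Z^d$, are called nodes.

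Give each segment $S$ a label $\alpha_S\in\{1,\dots,k\}$ as follows.

- The face-crossing segment of an edge of type $(\alpha,i)$ has label $\alpha$.
- The two segments through a double point have labels 1 and 2. This uses $k\ge2$.
- All other segments have label 1.

Finally, join a fixed node to every other node by a *reference line*. This is a polygonal line in $Q$ which avoids the double points.

Let $u\in P_\xi$ be smooth. Parametrize each segment affinely by $[0,1]$, and let $s_S$ be the derivative of the component $u^{\alpha_S}$ along $S$. Put $T_S=[0,1/q]$ for the first segment of a short edge and $T_S=\{1\}$ for the first segment of a long edge of type $0$. Put $T_S=\{0\}$ otherwise. Define
$$\mathcal N(u)=\sum_S\int_0^1\operatorname{dist}(s_S,T_S)^p+\sum_{S'}\sum_{\alpha=2}^k\int_0^1|(u^\alpha-u^1)'|^p,$$
where $S'$ ranges over the segments of the reference lines. Define also
$$\mathcal T_j(u)=\frac q{|B|}\sum_{\mu\in B}\int_0^1(s_{S(\mu,j)})_+,$$
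where $S(\mu,j)$ is the first segment of the edge $(\mu,\mu+e_j)$.

*Step 2: the lower estimate.* Subtract a constant vector so that $u$ vanishes at the fixed node, and set $U(\mu)=u^1(z_\mu)$. In this step the implied constants may depend on the drawing, and hence on $L$.

The reference lines give $|u^\alpha-u^1|=O(\mathcal N^{1/p})$ at every node. Since $\nabla u$ is periodic, all components therefore have the same increment, up to $O(\mathcal N^{1/p})$, along any segment that crosses no face. It follows that for a line drawn in $Q$,
$$U(\mu')-U(\mu)=\sum_S\int_0^1s_S+O(\mathcal N^{1/p}),$$
the sum being over its segments. For a line of type $(\alpha,i)$, use $u^\alpha(z_\mu+e_i)=u^\alpha(z_\mu)+\xi^{(\alpha,i)}$. The same formula then holds with $U(\mu')-U(\mu)-\xi^{(\alpha,i)}$ on the left. Consequently
$$\omega(U,\xi)=O(\mathcal N^{1/p}),\qquad\tau_j(U)\le\mathcal T_j(u)+O(\mathcal N^{1/p}).$$

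By Lemma 3.2, for some $t\in\Delta_N$ both $\sum_j(t_j-\mathcal T_j(u))_+$ and $|\xi-\sum_jt_j\xi_j|$ are at most $K/L+K'\mathcal N^{1/p}$. Here $K$ is independent of $L$. Fix $L$ large and then $M$ large. Then (2) holds for all smooth $u$, with $\mathcal T_j$ in place of $\Phi_j$ and $M\mathcal N$ in place of $\Phi_0$.

*Step 3: the test functions.* Fix $j$. On each line, reduced modulo $\mathbb Z^d$, define a scalar function $\psi$.

On a line drawn in $Q$, let $\psi$ pass smoothly and monotonically from $U_j(\mu)$ to $U_j(\mu')$ along the first segment, and then stay constant. Choose it constant near both ends of that segment, with derivative close in $L^p$ to the constant $U_j(\mu')-U_j(\mu)$. On a line of type $(\alpha,i)$, let $\psi=U_j(\mu)$ on the part coming from $Q+e_i$ and $\psi=U_j(\mu')$ on the part in $Q$.

We seek a smooth $u_j\in P_{\xi_j}$ such that, in $Q$, we have $u_j^{\alpha_S}=\psi$ on each reduced segment $S$ and all components agree on the reference lines. These are affine conditions on the values of the periodic function $u_j-\xi_jz$. By a partition of unity on the torus, it suffices to meet them locally.

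- Near a point of $Q$ other than a double point, let all components equal one smooth extension of $\psi$. This is possible at nodes because $\psi$ is constant near them.
- Near a double point there is no reference line. Prescribe $u_j^1$ and $u_j^2$ independently.
- Near a face crossing of type $(\alpha,i)$, take $u_j^\alpha=U_j(\mu')$. This is consistent with the translate by $-e_i$, because $U_j(\mu')-\xi_j^{(\alpha,i)}=U_j(\mu)$.

There are no other conditions. The resulting function has $\mathcal T_i(u_j)=\delta_{ij}$. Since $\omega(U_j,\xi_j)=0$, we can also arrange that $M\mathcal N(u_j)<\delta/2$.

*Step 4: thickening.* Each of $M\mathcal N$ and $\mathcal T_j$ is a finite sum of terms $\int_0^1g(\nabla u(\gamma(s)))\,ds$, where $\gamma$ is a segment and $g\ge0$ is convex with at most $p$-growth. Let $\chi$ be a smooth probability density on the torus. Replace each such term by the integrand
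$$g(\xi)\int_0^1\chi(z-\gamma(s))\,ds .$$
Summing these defines $\phi_j$ from $\mathcal T_j$. It defines $\phi_0$ from $M\mathcal N$, after adding $a'|\xi|^p$. For smooth $u$,
$$\Phi_j(u)=\int\chi(h)\,\mathcal T_j(u(\cdot+h))\,dh,\qquad\Phi_0(u)\ge\int\chi(h)\,M\mathcal N(u(\cdot+h))\,dh .$$

The vectors $(\xi,\Phi_0,\dots,\Phi_N)$ for which (2) has a solution $t\in\Delta_N$ form a closed convex set. This set is stable under increasing $\Phi_0$. Hence Step 2 gives (b) for smooth $u$, and density gives it for all $u$. Property (a) follows from Step 3 if $\chi$ is concentrated close enough to $0$ and $a'$ is small enough. ∎

PROOF OF THEOREM 3.1 : Take $(\xi_j,y_j)$ from Lemma 3.1 and fix $n$. Approximate each $y_j$, $1\le j\le n$, by a function $\tilde y_j$ which is a finite sum of terms $\theta(x)c$, with $\theta\ge0$ continuous on $\overline\Omega$ and $c\in C$. Do this so that
$$\sum_{j=1}^n\|\tilde y_j-y_j\|_{L^1}\le\frac1{4n}.$$
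Let $\tilde y_0$ be a constant unit vector in $C$. Apply Lemma 3.3 to $\xi_1,\dots,\xi_n$ with a small $\delta$, and set
$$f^\varepsilon(x,\xi)=\sum_{j=0}^n\phi_j(x/\varepsilon,\xi)\,\tilde y_j(x).$$
This is a continuous convex vector integrand with finite-dimensional range. For $u$ and $w$ as in (T1), put
$$s_j(x)=\int_Q\phi_j(z,\nabla u+\nabla_zw)\,dz,\qquad J(u,w)=\sum_{j=0}^n\int_\Omega s_j\tilde y_j\,dx .$$
We claim that for small $\delta$, and then small $\varepsilon$, the integrand $f_n=f^\varepsilon$ has the following two properties.

**(L)** If $v\in W$ and $\|I_{f_n}(v)\|\le n$, there is $u\in W$ with
$$\|u-v\|_{L^p(\Omega)}+\|u-v\|_{L^p(\partial\Omega)}<1/n,\qquad\operatorname{dist}(I_{f_n}(v),I_G(u))<1/n .$$

**(R)** Let $u$ be smooth, with $C^2$-norm at most $n$ on a fixed ball containing $\overline\Omega$, and let $y\in A_n(\nabla u)$. Then there is $v\in u+W_0$ with
$$\|v-u\|_p<1/n,\qquad\operatorname{dist}(y,I_{f_n}(v)+C)<1/n .$$

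*Proof of* (L). Consider any sequence $\varepsilon\to0$ and functions $v_\varepsilon$ with $\|I_{f^\varepsilon}(v_\varepsilon)\|\le n$. We may assume that they have mean zero. They are then bounded in $W$, by the lower bound on $\phi_0$. Apply (T1) to the finitely many scalar integrals that make up $I_{f^\varepsilon}$. Along a subsequence, $v_\varepsilon\to u$ in $L^p(\Omega)$ and in $L^p(\partial\Omega)$, and
$$I_{f^\varepsilon}(v_\varepsilon)\to y\in J(u,w)+C .$$
In particular $\int s_0\le l(y)\le n\|l\|$.

Choose $t(x)\in\Delta_n$ measurably according to (2), and put $\eta=\sum_jt_j\xi_j$. Then
$$\sum_{j=1}^n\int_\Omega(t_j-s_j)_++\|\nabla u-\eta\|_p^p\le\delta':=\delta(|\Omega|+n\|l\|).$$
Since $\sum_j\int t_jy_j\in A(\eta)$ and $A+C=A$, we obtain
$$\operatorname{dist}(y,A(\eta))\le\frac1{4n}+\delta'\max_j\|\tilde y_j\|_\infty .$$
By (1), $\operatorname{dist}(y,I_G(u))<1/n$ once $\delta$ is below a bound that does not depend on the sequence. Thus no sequence $\varepsilon\to0$ carries counterexamples to (L), and (L) holds for all small $\varepsilon$.

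*Proof of* (R). Write $y=\sum_j\int t_jy_j$ with $\sum_jt_j\xi_j=\nabla u$, and let $\tilde y=\sum_j\int t_j\tilde y_j$. Then $\|y-\tilde y\|\le1/(4n)$. With $u_j$ from Lemma 3.3(a), take
$$w(x,z)=\sum_jt_j(x)\,(u_j(z)-\xi_jz).$$
Convexity gives $s_0\le\delta$ and $s_j\le t_j+\delta$. For small $\delta$, therefore,
$$\operatorname{dist}(\tilde y,J(u,w)+C)\le\delta\sum_{j=0}^n\|\tilde y_j\|_{L^1}<\frac1{4n}.$$
The strict bound persists if the $t_j$ in $w$ are replaced by $L^p$-close functions in $C_c^\infty(\Omega;[0,1])$. By (T2), $v=u+\varepsilon w(x,x/\varepsilon)$ then satisfies (R) for small $\varepsilon$, with distance less than $1/(2n)$.

It remains to choose $\varepsilon$ uniformly. The pairs $(u,\tilde y)$ form a totally bounded subset of $C^1(\overline\Omega;\mathbb R^k)\times Y$. The fields $\nabla_zw$ are uniformly bounded, and the $\phi_j$ are Lipschitz in $\xi$ on bounded sets. Hence finitely many functions $w$ serve all pairs, with an additional error of at most $1/(4n)$. This proves (R).

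We now derive the three assertions.

(a) Let $u\in E$ be smooth and $y\in I_G(u)$. By Lemma 3.1(b) and (R), the pair $(u,y)$ belongs to the lower limit of the epigraphs. That lower limit is closed and smooth functions are dense in $E$. By (1), it contains the whole epigraph of $(E,I_G)$.

Conversely, work along a subsequence, and let $v_n\in E$ and $\bar y_n\in I_{f_n}(v_n)+C$ with $\bar y_n$ bounded. Then $\|I_{f_n}(v_n)\|\le l(\bar y_n)$ is bounded. By (L) there are $\bar u_n\in W$ and $y_n'\in I_G(\bar u_n)$ with
$$\bar u_n-v_n\to0\ \text{ in }L^p(\Omega)\text{ and }L^p(\partial\Omega),\qquad y_n'-\bar y_n\to0 .$$
The gradients and traces of $\bar u_n$ are bounded. So a further subsequence converges weakly in $W$ to some $u\in E$, and $v_n\to u$ in $X$. This proves equi-coercivity. If in addition $\bar y_n\rightharpoonup y$, then $y\in I_G(u)$ by Lemma 3.1(a).

(b) The Mosco convergence of the images follows from (a), and it gives $\limsup\inf\lambda(I_{f_n}(E))\le\inf\lambda(I_G(E))$. Almost minimal values for $\lambda$ are thus bounded. Apply the preceding paragraph to them. The weak lower semicontinuity of $\inf\lambda(A(\cdot))$ gives the opposite inequality for the lower limit.

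(c) This step is a standard argument; compare [3]. By Lemma 3.1(a), the sets $D=I_G(E)$ and $D_n=I_{f_n}(E)+C$ are closed and convex. Since $Y$ is reflexive, $l$ attains its minimum on $D$, and each minimizer is efficient.

Let $y\in\operatorname{Min}D$, and choose $\bar y_n\in D_n$ converging to $y$. Let $z_n$ minimize $l$ on $D_n\cap(\bar y_n-C)$. Then $z_n\in\operatorname{Min}D_n=\operatorname{Min}I_{f_n}(E)$, and $z_n$ is bounded. Every weak subsequential limit lies in $D\cap(y-C)=\{y\}$. Therefore $\|\bar y_n-z_n\|\le l(\bar y_n-z_n)\to0$. ∎

We turn to the obstruction. From now on $m=kd$, and $\xi_1,\dots,\xi_{m+1}$ are the vertices of a simplex $\Sigma\subset\mathbb M$ with barycentre $\xi_0=0$. Let $\beta_1,\dots,\beta_{m+1}$ be the affine functions with $\beta_j(\xi_i)=(m+1)\delta_{ij}$ for $i\ge1$. Thus $\beta_j(0)=1$ and $\sum_j\beta_j=m+1$.

*Lemma* 3.4 — Let $d=2$, $k=1$, and let $\Omega$ be convex. For $i,j\in\{1,2,3\}$, let $w_i\in\xi_i\cdot x+C_c^\infty(\Omega)$, and let $\gamma_j=\nabla^\perp\psi_j$ with $\psi_j\in C^\infty(\mathbb R^2)$. There are measurable sets $N_{ij}\subset\Omega$, $i\ne j$, with
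$$\int_{N_{ij}}|\gamma_j\cdot\nabla w_i|\le3\int_\Omega(\gamma_j\cdot\nabla w_i)_-\tag{3}$$
whose union contains every point $x\in\Omega$ at which both of the following hold:

- $\gamma_j\cdot\nabla w_i>0$ for all $i\ne j$;
- $\gamma_1,\gamma_2,\gamma_3$ lie in a common open half-plane $H$ bounded by a line through $0$.

PROOF : Call a level of $\psi_j$ regular if it contains no critical point in $\overline\Omega$. Each component in $\Omega$ of a regular level is a closed curve, or an arc of finite length with endpoints on $\partial\Omega$. Orient it by $\gamma_j$. Let $N_{ij}$ consist of the points on non-regular levels, together with the points $x$ such that $w_i$ takes the value $w_i(x)$ at another point of the closure of the component through $x$. Using the flow of $\gamma_j$, this set is a projection of a Borel set, so it is measurable.

Fix a component $\Gamma$ of a regular level. Almost every real value is taken by $w_i$ on $\overline\Gamma$ at finitely many points. All of them lie in $\Gamma$, and the derivatives along $\Gamma$ at these points are nonzero and alternate in sign. If there are $r\ge2$ such points, at least $\lfloor r/2\rfloor\ge r/3$ have negative derivative. The one-dimensional area formula gives
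$$\int_{\Gamma\cap N_{ij}}|\partial_sw_i|\,ds\le3\int_\Gamma(\partial_sw_i)_-\,ds .$$
Sum over the components and integrate over the levels. Sard's theorem and the coarea formula give (3).

Suppose that $x$ satisfies the two conditions but belongs to no $N_{ij}$. The level curve of $\psi_j$ through $x$ cannot be closed. Indeed, for $i\ne j$ the function $w_i$ increases strictly through $x$ and never takes the value $w_i(x)$ again. So the curve is an arc from $x_j^-\in\partial\Omega$ to $x_j^+\in\partial\Omega$, and for $i\ne j$
$$w_i>w_i(x)\ \text{ on }(x,x_j^+],\qquad w_i<w_i(x)\ \text{ on }[x_j^-,x).\tag{4}$$
Given $j$ and $j'$, choose $i\notin\{j,j'\}$. By (4), the forward arc $(x,x_j^+]$ does not meet the backward arc $[x_{j'}^-,x)$.

In a small disc about $x$, the forward arcs lie in $x+H$ and the backward arcs lie in $x-H$. Add the first open half-disc to the forward arcs and the second to the backward arcs. We obtain two disjoint path-connected subsets of $\overline\Omega$. One contains all $x_j^+$ and the other contains all $x_j^-$.

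By the Jordan curve theorem, two points $x_j^+$ and two points $x_j^-$ cannot alternate on $\partial\Omega$. The two triples therefore lie on complementary arcs of $\partial\Omega$. Since $\Omega$ is convex, the line through the ends of these arcs gives $\zeta\ne0$ with
$$\zeta\cdot(x_j^+-x_j^-)\le0\quad\text{for all }j.$$
On the other hand, (4) and the boundary values of $w_i$ give $\xi_i\cdot(x_j^+-x_j^-)>0$ for $i\ne j$. The vector $\zeta$ is a nonnegative combination of two of the $\xi_i$. Taking for $j$ the third index yields a contradiction. ∎

*Lemma* 3.5 — Let $d=1$, or $d=2$ and $k=1$, and let $\Omega$ be convex. There is $\epsilon>0$, depending only on $d$ and $k$, with the following property. Let $g_1,g_2$ be real Carathéodory integrands, convex in $\xi$ and bounded in absolute value by a multiple of $1+|\xi|^p$. Put $F_i(u)=|\Omega|^{-1}\int_\Omega g_i(x,\nabla u)\,dx$. Then (a) and (b) cannot both hold.

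(a) For all $\xi\in\mathbb M$, $u\in E_\xi$ and $j\ge1$,
$$F_1(u)\ge-\epsilon,\qquad F_2(u)+\beta_j(\xi)\ge-\epsilon,\qquad F_1(u)+F_2(u)\ge-\epsilon .$$

(b) There are $u_i\in E_{\xi_i}$, $0\le i\le m+1$, such that
$$F_1(u_0)<1+\epsilon,\quad F_2(u_0)<-1+\epsilon,\qquad F_1(u_i)<\epsilon,\quad F_2(u_i)<\epsilon\quad(i\ge1).$$

PROOF : Suppose both hold. By density we may take $u_i\in\xi_ix+C_c^\infty(\Omega;\mathbb R^k)$. Brackets $\langle\cdot\rangle$ will denote means over $\Omega$.

*Step 1: duality.* Let $g$ be one of the integrands $g_1$, $g_2+\beta_j$, $g_1+g_2$. By (a), the continuous convex functional $\eta\mapsto\langle g(x,\eta)\rangle$ on $L^p$ is at least $-\epsilon$ on the subspace $\mathbb M+\nabla W_0$. By the Hahn-Banach theorem, its conjugate is at most $\epsilon$ at some $\sigma\in L^{p'}$ annihilating this subspace. Thus $\sigma$ is divergence-free with mean zero. By [15], the conjugate equals $\langle g^*(x,\sigma(x))\rangle$. Hence there is $r\in L^1$ with $\langle r\rangle=\epsilon$ and
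$$g(x,\eta)-\sigma(x)\cdot\eta+r(x)\ge0\quad\text{for a.e. }x\text{ and all }\eta\in\mathbb M .$$
Denote these nonnegative convex functions by $S_0$, $S_j$ and $S$, respectively. For $j\ge1$, the function $S_0+S_j-S$ is affine in $\eta$. Its gradient is $-\gamma_j(x)$, where $\gamma_j$ is divergence-free with mean $-\nabla\beta_j$.

Put $\eta_i=\nabla u_i(x)$ and $\rho_j=S_j(x,\eta_j)$ for $0\le i,j\le m+1$, and let
$$e=\sum_{i\ne j}S_j(x,\eta_i)+\sum_iS(x,\eta_i).$$
By (b), each term of the first sum has mean at most $2\epsilon$, and each term of the second has mean at most $3\epsilon$. Also $F_1(u_0)\ge-\epsilon-F_2(u_0)>1-2\epsilon$. Therefore
$$\langle e\rangle\le(m+2)(2m+5)\epsilon,\qquad\langle\rho_0\rangle\ge1-\epsilon.\tag{5}$$
Let $w_i=u_i-u_0$. Evaluating $S_0+S_j-S$ at $\eta_0$ and $\eta_i$ gives
$$|\gamma_j\cdot\nabla w_i-\rho_0+\delta_{ij}\rho_j|\le e\qquad(i,j\ge1).\tag{6}$$

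*Step 2: a pointwise constraint.* We claim that
$$\min_{0\le j\le m+1}\rho_j\le(m+1)e.\tag{7}$$
Fix $x$ and omit it from the notation. By Radon's theorem for the $m+2$ points $\eta_i\in\mathbb M$, there are disjoint index sets $I,I'$ and probability weights $t_i$ on each with
$$\sum_It_i\eta_i=\sum_{I'}t_i\eta_i=:\eta .$$
For $j\ge1$, the Jensen gaps of $S_0$ and $S_j$ for the first combination are nonnegative. They add up to the Jensen gap of $S$, which is at most $\sum_iS(\eta_i)$. So for every $j\ge0$,
$$\sum_It_iS_j(\eta_i)\le S_j(\eta)+\sum_iS(\eta_i)\le\sum_{I'}t_iS_j(\eta_i)+\sum_iS(\eta_i).$$
Choose $j\in I$ with $t_j\ge1/(m+1)$. Since $j\notin I'$, the right-hand side is at most $e$. This proves (7).

Let $Z=\{\rho_0>(m+2)e\}$. At a point of $Z$, the minimum in (7) is attained at an index $i\ge1$. For this $i$, (6) gives
$$\gamma_j\cdot\nabla w_i>0\quad\text{for all }j\ge1.\tag{8}$$

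*Step 3: the case $d=1$.* Divergence-free fields are constant, so $\sum_j\gamma_j=-\nabla\sum_j\beta_j=0$. By (8), $Z$ is null. Thus $\langle\rho_0\rangle\le(m+2)\langle e\rangle$, which contradicts (5) for small $\epsilon$.

*Step 4: the case $d=2$, $k=1$.* Here $m=2$. Each $\gamma_j$ has a stream function in $W^{1,p'}(\Omega)$. Approximate it by a smooth function on $\mathbb R^2$, and add to $e$ the absolute values of the resulting changes in all $\gamma_j\cdot\nabla w_i$. Then (6) and (7) remain true, and $\langle e\rangle$ increases by arbitrarily little. Define $Z$ with this new $e$.

By (6) and (8), almost every point of $Z$ satisfies both conditions of Lemma 3.4. For $i\ne j$, (6) also gives
$$(\gamma_j\cdot\nabla w_i)_-\le e,\qquad\rho_0\le|\gamma_j\cdot\nabla w_i|+e .$$
By (3), $\int_{N_{ij}}\rho_0\le4\int_\Omega e$ for each of the six pairs. Outside $Z$ we have $\rho_0\le4e$. Hence $\langle\rho_0\rangle\le28\langle e\rangle$. With (5), this gives $1-\epsilon\le1008\,\epsilon$, which is false for $\epsilon=1/1010$. ∎

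PROOF OF THEOREM 3.2 : Choose linearly independent $c_1,c_2\in C$, and put $c=c_1+c_2$. Since $\operatorname{int}C^*$ is nonempty and open, it contains $\lambda_1,\lambda_2$ that are linearly independent on the plane spanned by $c_1,c_2$. Normalize them so that $\lambda_1(c)=\lambda_2(c)=1$. Choose $c'$ in this plane with $\lambda_1(c')=1$ and $\lambda_2(c')=-1$. Then choose $R$ such that $Rc+\tau c'\in c+C$ for $0\le\tau\le1$. Define
$$\Psi(\xi,\tau)=\max_j(\tau-\beta_j(\xi))_++\operatorname{dist}(\xi,\Sigma)^p,$$
$$G(\xi)=\{(R+\Psi(\xi,\tau))c+\tau c':0\le\tau\le1\}+C .$$
This is a convex set-valued integrand, and Jensen's inequality gives $I_G(E_\xi)=|\Omega|G(\xi)$.

For $y\in G(\xi)$, the numbers $y_i=\lambda_i(y)-R$ satisfy
$$y_1\ge0,\qquad y_2+\beta_j(\xi)\ge0,\qquad y_1+y_2\ge0.\tag{9}$$
The value $(y_1,y_2)=(0,0)$ is attained at each $\xi_i$ with $i\ge1$. The value $(1,-1)$ is attained at $\xi_0=0$.

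Suppose that the convergence in the theorem holds for $\lambda=\lambda_1,\ \lambda_2,\ \lambda_1+\lambda_2,\ \lambda_1+2\lambda_2$. Put $g_i=\lambda_i(f_n)-R$, and let $\epsilon$ be as in Lemma 3.5.

The functions $\xi\mapsto|\Omega|^{-1}\inf\lambda(I_{f_n}(E_\xi))$ are finite and convex. They therefore converge locally uniformly to $\inf\lambda(G(\xi))$. This limit is superlinear. So any fixed affine minorant of it, lowered by $\epsilon/3$, is a global minorant of these functions for large $n$. Indeed, uniform convergence gives this on a large ball, and convexity along rays gives it outside. By (9), condition (a) of Lemma 3.5 holds for large $n$, even with $\epsilon/3$ in place of $\epsilon$.

For large $n$ we can also choose $u_i\in E_{\xi_i}$ such that
$$(F_1+F_2)(u_i)<\epsilon/3\quad(i\ge1),\qquad(F_1+2F_2)(u_0)<-1+\epsilon/3 .$$
For $i\ge1$, condition (a) gives $F_1(u_i)\ge-\epsilon/3$ and, with $j\ne i$, $F_2(u_i)\ge-\epsilon/3$. Hence both values are less than $\epsilon$. For $u_0$, the bound $F_1+F_2\ge-\epsilon/3$ gives $F_2(u_0)<-1+\epsilon$. The bound $F_2\ge-1-\epsilon/3$ gives $F_1(u_0)<1+\epsilon$. Thus (b) holds too, contrary to Lemma 3.5. ∎

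PROOF OF THEOREM 3.3 : Theorem 3.1 gives (a) $\Rightarrow$ (b). Mosco convergence of the epigraphs together with equi-coercivity gives Mosco convergence of the images, so (b) $\Rightarrow$ (c).

Assume (c), and let $\lambda\in\operatorname{int}C^*$. Norm approximation of the points of $I_G(E_\xi)$ gives $\limsup\inf\lambda(I_{f_n}(E_\xi))\le\inf\lambda(I_G(E_\xi))$. Almost minimal values are then bounded. By reflexivity they have weakly convergent subsequences, and the limits lie in $I_G(E_\xi)$. So the infima converge for every such $\lambda$ and every $\xi$. Theorem 3.2 now excludes the dimensions not listed in (a). ∎

## 4. CONCLUSIONS

For convex integral functionals with $p$-growth, the vector-valued problems are dense among the set-valued ones when $d\ge3$, or when $d=2$ and $k\ge2$. In these dimensions a set-valued limit need have no structure beyond that of Definition 2.3. In the other dimensions, on convex domains, two criteria already obey the further constraint of Lemma 3.5. The threshold reflects whether two connections can cross without interacting, either through a third space dimension or through a second component of $u$.

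Two questions are not settled here. One is to describe all attainable limits in the exceptional dimensions, in particular for $d=2$ and $k=1$. The other is to describe the limits when the growth constants of the approximating integrands are kept fixed.
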